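# A Short Proof of the Convergence Condition for User Subscription Dynamics in Femtocell Markets

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We revisit the femtocell market of Ren, Park, and van der Schaar, in which an incumbent with constant quality of service (QoS) faces an entrant whose QoS is lower and degrades with congestion. They proved that, if the degradation is slow enough, the user subscription dynamics converges for all non-negative prices and all initial points. We give a short proof of this theorem, and of its counterpart with no incumbent, that needs no case analysis of the dynamics and no fixed point theorem. The proof works under a weaker, derivative-free condition. With one incumbent, that condition is also necessary if convergence is required for all prices, all initial points, and all valuation densities satisfying $\alpha f(\alpha)\le K$ for a given $K$. Finally, we give a self-contained proof of their theorem on the existence of a pure Nash equilibrium, under its original hypotheses.

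***Index Terms*—** Femtocell, congestion, user subscription dynamics, convergence, Cournot competition.

## I. Introduction

A network service provider (NSP) that enters a femtocell market with little spectrum is exposed to a feedback loop. Good service attracts users, the new users cause congestion, and congestion drives users away. Revenue at the equilibrium is a useful guide to pricing and technology selection only if this process settles down.

Ren, Park, and van der Schaar [1] studied the process for users who expect the last period's QoS to persist. Their main convergence result [1, Theorem 2] concerns an incumbent with constant QoS $q_1$ and an entrant whose QoS $g\in(0,q_1)$ is a non-increasing, continuously differentiable function of its market share. The users' valuations have a continuous positive density $f$ on $[0,\beta]$, and $K=\max_\alpha\alpha f(\alpha)$. The result guarantees convergence, whatever the non-negative prices and the initial point, when

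$$
K\cdot\frac{-g'}{g}\cdot\frac{q_1}{q_1-g}<1\quad\text{on }[0,1].
$$

The proof in [1] differentiates a piecewise-defined update map on a triangle, and must therefore keep track of every point at which that map has a kink.

In this paper, we count the users who switch. A user's choice depends on two valuation thresholds, proportional to $1/g$ and to $1/(q_1-g)$. Rescaling a threshold by a factor $\rho\ge1$ sweeps across at most a fraction $K\log\rho$ of the users, *wherever the threshold lies*. Hence the entrant's demand changes by at most $K$ times the change in

$$
\log\frac{g}{q_1-g},
$$

a quantity in which the prices do not appear. The hypothesis says precisely that this quantity falls at a rate below $1/K$. A lasting oscillation would thus need more switching users than there are. Appendix A contains the entire proof, including the case with no incumbent [1, Theorem 1].

Section II discusses earlier work, and Section III sets out the assumptions. Sections IV and V state the results for the two markets. Section V also covers the remaining theorem of [1], on market share competition. Section VI concludes, and the proofs follow in the appendices.

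## II. Related Work

The model and the derivative conditions used below are due to Ren, Park, and van der Schaar. Their convergence theorems are already stated in [2], of which [3] is a preliminary version.

The simplest earlier proof known to us is that of [1, Appendix E]. It shows that the update map is a contraction in the maximum norm, distinguishing three cases according to the regimes of the two points being compared. Two of these cases use the mean value theorem, and they split further when a threshold leaves $(0,\beta)$. Those subcases are either omitted or referred to a second three-case argument in [1, Appendix B]. We take from [1] the constant $K$ and the observation that the entrant's update is non-increasing in its own share, and our key inequality is an integrated form of the derivative bound found there. The simplification comes from proving this inequality directly by rescaling, which makes the kinks irrelevant and removes all of these cases.

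Oscillation under naive expectations is the subject of the classical cobweb theorem [4]. That the iterates of a continuous self-map of a compact interval converge when there is no orbit of period two is due to Coppel [5]; see also Kahan [6]. We need only the monotone case, and we write out its standard proof by upper and lower limits.

For market share competition, [1] combines the theory of supermodular games [7] with a lemma whose proof is omitted. Our Appendix C writes out the argument of Topkis [7] and Tarski [8], for which we claim no novelty, and replaces the lemma by one convexity inequality.

## III. Model

### A. NSPs

The incumbent $\mathcal S_1$ and the entrant $\mathcal S_2$ charge prices $p_1,p_2\ge0$. Their market shares lie in $\Lambda=\{(\lambda_1,\lambda_2)\in\mathbb R_+^2:\lambda_1+\lambda_2\le1\}$. The incumbent's QoS is a constant $q_1$, and the entrant's is $q_2=g(\lambda_2)$.

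*Assumption 1:* The function $g$ is continuous, positive, and non-increasing on $[0,1]$. When the incumbent is present, $g<q_1$.

### B. Users

The users form a continuum of mass one. A user with valuation $\alpha$ obtains utility $\alpha q_i-p_i$ from $\mathcal S_i$, and zero from not subscribing.

*Assumption 2:* In period $t$, each user takes the entrant's QoS to be $g(\lambda_2^{t-1})$ and picks an option of highest utility. Ties are resolved in favor of $\mathcal S_1$ first and $\mathcal S_2$ second.

*Assumption 3:* Valuations are non-negative and have a density $f$ satisfying $\alpha f(\alpha)\le K$ for all $\alpha>0$, where $K>0$ is a constant.

The distribution function $F$ of the valuations is thus continuous on $\mathbb R$ and vanishes on $(-\infty,0]$.

### C. Assumptions and Remarks

*Definition 1:* The market is *regular* if, in addition, $g$ is continuously differentiable, $f$ is continuous and positive on some interval $[0,\beta]$ and zero elsewhere, and $K=\max_{\alpha\in[0,\beta]}\alpha f(\alpha)$.

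*Remark 1 (Relation to [1]):* Regular markets are exactly those considered in [1]. We assume regularity only where we say so.

## IV. Femtocell Market With No Incumbent

When $\mathcal S_2$ is alone, a user subscribes in period $t$ exactly when $\alpha\ge p_2/g(\lambda_2^{t-1})$. Therefore

$$
\lambda_2^t=h_m(\lambda_2^{t-1}),\qquad h_m(\lambda)=1-F\!\left(\frac{p_2}{g(\lambda)}\right).\tag{1}
$$

*Definition 2:* In either market, an *equilibrium point* is a fixed point of the update map.

**Theorem 1.** *Under Assumptions 1–3, suppose that $\lambda+K\log g(\lambda)$ is strictly increasing on $[0,1]$. Then, for every $p_2\ge0$, the dynamics (1) has exactly one equilibrium point and converges to it from every $\lambda_2^0\in[0,1]$. In particular, this holds in a regular market with*

$$
\max_{\lambda\in[0,1]}\left\{-\frac{g'(\lambda)}{g(\lambda)}\right\}<\frac1K.\tag{2}
$$

*Proof:* Given in Appendix A. □

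The last assertion is [1, Theorem 1].

## V. Femtocell Market With One Incumbent

### A. User Subscription Dynamics

Suppose that the entrant's share in the previous period was $\lambda$, and put

$$
\theta_1(\lambda)=\frac{p_1-p_2}{q_1-g(\lambda)},\qquad \theta_2(\lambda)=\frac{p_2}{g(\lambda)}.\tag{3}
$$

A user weakly prefers $\mathcal S_1$ to $\mathcal S_2$ when $\alpha\ge\theta_1$. The utility from $\mathcal S_2$ is non-negative when $\alpha\ge\theta_2$, and that from $\mathcal S_1$ when $\alpha\ge p_1/q_1$. This yields the dynamics of [1]:

$$
(\lambda_1^t,\lambda_2^t)=
\begin{cases}
\big(1-F(\theta_1),\ F(\theta_1)-F(\theta_2)\big),&\text{if }p_1/q_1>\theta_2,\\[2pt]
\big(1-F(p_1/q_1),\ 0\big),&\text{otherwise},
\end{cases}\tag{4}
$$

where $\theta_1$ and $\theta_2$ are evaluated at $\lambda_2^{t-1}$. To state the main theorem, define

$$
r(\lambda)=\frac{g(\lambda)}{q_1-g(\lambda)},\qquad \Phi(\lambda)=\lambda+K\log r(\lambda).\tag{5}
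$$

**Theorem 2.** *Under Assumptions 1–3, suppose that $\Phi$ is strictly increasing on $[0,1]$. Then, for all $p_1,p_2\ge0$, the dynamics (4) has exactly one equilibrium point and converges to it from every $(\lambda_1^0,\lambda_2^0)\in\Lambda$. In particular, this holds in a regular market with*

$$
\max_{\lambda\in[0,1]}\left\{-\frac{g'(\lambda)}{g(\lambda)}\cdot\frac{q_1}{q_1-g(\lambda)}\right\}<\frac1K.\tag{6}
$$

*Proof:* Given in Appendix A. □

The last assertion is [1, Theorem 2]. The geometric rate implicit in the original proof is also retained; see Remark 2 in Appendix A. The next proposition shows that the condition on $\Phi$ cannot be weakened if nothing beyond Assumption 3 is known about the users.

**Proposition 1.** *Let $q_1$ and $g$ satisfy Assumption 1, and fix $K>0$. If $\Phi$ is not strictly increasing, then there are positive prices and a density satisfying Assumption 3 with this $K$ for which (4) has an orbit of period two.*

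*Proof:* Given in Appendix B. □

Proposition 1 concerns the whole class of densities in Assumption 3, and the market it constructs is not regular. For a particular density, the dynamics may converge even though $\Phi$ is not increasing.

### B. Revenue Maximization

Consider a regular market, and let $G:[0,1]\to[0,\beta]$ be the inverse of $F$ on $[0,\beta]$. In the Cournot game $\tilde{\mathcal G}_C$ of [1], each NSP picks a share $\lambda_i\in[0,1)$. Both revenues are zero if $\lambda_1+\lambda_2>1$. Otherwise, the marginal users have valuations $a=G(1-\lambda_1)$ and $b=G(1-\lambda_1-\lambda_2)$, and the revenues are

$$
R_1=\lambda_1a\,[q_1-g(\lambda_2)]+\lambda_1b\,g(\lambda_2),\qquad R_2=\lambda_2b\,g(\lambda_2).\tag{7}
$$

**Theorem 3** ([1, Theorem 3]). *In a regular market, let $f$ be non-increasing and continuously differentiable on $[0,\beta]$. Assume that, for all $(\lambda_1,\lambda_2)\in[0,1/2]^2$,*

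$$
\left[\frac1{f(b)}+\frac{\lambda_1f'(b)}{f(b)^3}\right]g(\lambda_2)+\left[a-\frac{\lambda_1}{f(a)}-b+\frac{\lambda_1}{f(b)}\right]g'(\lambda_2)\ge0,\tag{8}
$$

$$
\left[\frac1{f(b)}+\frac{\lambda_2f'(b)}{f(b)^3}\right]g(\lambda_2)+\frac{\lambda_2}{f(b)}\,g'(\lambda_2)\ge0.\tag{9}
$$

*Then $\tilde{\mathcal G}_C$ has a pure Nash equilibrium.*

*Proof:* Given in Appendix C. □

## VI. Conclusion

The convergence theorems of [1] follow from one fact: rescaling a valuation threshold by $\rho\ge1$ affects at most a fraction $K\log\rho$ of the users. This fact identifies the expressions in (2) and (6) as logarithmic derivatives and makes differentiability unnecessary. With one incumbent, it gives the exact condition for convergence over all prices, initial points, and densities allowed by Assumption 3. The argument relies on the incumbent's QoS being constant, and it does not address markets in which both NSPs are congested.

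## Appendix A: Proof of Theorems 1 and 2

We prove Theorem 2 and then read off Theorem 1.

*Step 1 (One formula for both regimes).* By (3), $p_1=(q_1-g)\theta_1+g\theta_2$. So $p_1/q_1$ is an average of $\theta_1$ and $\theta_2$ with positive weights, and (4) becomes

$$
\lambda_1^t=1-F\big(\max\{\theta_1(\lambda_2^{t-1}),\,p_1/q_1\}\big),\qquad \lambda_2^t=h(\lambda_2^{t-1}),\tag{10}
$$

where $h=\max\{F(\theta_1)-F(\theta_2),\,0\}$ is a continuous map of $[0,1]$ into itself. Since $\lambda_1^t$ is a continuous function of $\lambda_2^{t-1}$, it suffices to show that $h$ has exactly one fixed point and that $\lambda_2^t$ converges to it.

*Step 2 (Counting the users who switch).* For every real $c$ and all $0<s\le s'$,

$$
0\le F(c/s)-F(c/s')\le K\log(s'/s).\tag{11}
$$

Indeed, the difference is zero if $c\le0$, and otherwise it is the integral of $f(\alpha)\le K/\alpha$ over $[c/s',c/s]$. Let $0\le x<y\le1$, so that $g(y)\le g(x)$. Taking $c=p_1-p_2$ and $c=p_2$ in (11) gives

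$$
0\le F(\theta_1(x))-F(\theta_1(y))\le K\log\frac{q_1-g(y)}{q_1-g(x)},\tag{12}
$$

$$
0\le F(\theta_2(y))-F(\theta_2(x))\le K\log\frac{g(x)}{g(y)}.\tag{13}
$$

Add these two lines. The map $\max\{\cdot,0\}$ preserves order and does not enlarge differences, so

$$
0\le h(x)-h(y)\le K\log\frac{r(x)}{r(y)}<y-x,\tag{14}
$$

where the last inequality is the hypothesis $\Phi(x)<\Phi(y)$.

*Step 3 (No lasting oscillation).* Let $x=\liminf_t\lambda_2^t$ and $y=\limsup_t\lambda_2^t$. Being continuous and non-increasing, $h$ exchanges lower and upper limits: $h(x)=y$ and $h(y)=x$. Thus $h(x)-h(y)=y-x$, and (14) forces $x=y$. Hence $\lambda_2^t$ converges to a fixed point of $h$, and a non-increasing map has at most one fixed point.

In a regular market, $(\log r)'=q_1g'/[g(q_1-g)]$, so (6) says that $\Phi'>0$. This proves Theorem 2.

For Theorem 1, inequality (13) and the hypothesis give (14) with $h_m$ and $g$ in place of $h$ and $r$, and Step 3 applies unchanged. Condition (2) says that $\lambda+K\log g(\lambda)$ has a positive derivative. ∎

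*Remark 2 (Rate of convergence):* In a regular market satisfying (6), let $\kappa<1$ be $K$ times the left side of (6). Then $K\log[r(x)/r(y)]\le\kappa(y-x)$ for $x<y$. By (12)–(14), both right sides in (10) are $\kappa$-Lipschitz in $\lambda_2^{t-1}$. The equilibrium point $(\lambda_1^*,\lambda_2^*)$ therefore satisfies $|\lambda_i^t-\lambda_i^*|\le\kappa^t|\lambda_2^0-\lambda_2^*|$ for $i=1,2$ and $t\ge1$.

## Appendix B: Proof of Proposition 1

Choose $x<y$ in $[0,1]$ with $\Phi(x)\ge\Phi(y)$. Then

$$
k=\frac{y-x}{\log[r(x)/r(y)]}\in(0,K].
$$

Let $f(\alpha)=k/\alpha$ on $[1,e^{1/k}]$ and $f=0$ elsewhere. This density satisfies Assumption 3, and $F(\alpha)=k\log\alpha$ on its support.

Set $p_2=g(x)$ and $p_1=p_2+e^{y/k}[q_1-g(x)]$, so that $\theta_2(x)=1$ and $\theta_1(x)=e^{y/k}$. Since $\theta_1/\theta_2$ is a constant multiple of $r$,

$$
\frac{\theta_1(y)}{\theta_2(y)}=e^{y/k}\,\frac{r(y)}{r(x)}=e^{x/k}\ge1.
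$$

Together with $g(y)\le g(x)$, this gives $1\le\theta_2(y)\le\theta_1(y)\le e^{y/k}$. All four thresholds thus lie in the support of $f$. Hence $h(x)=y$ and $h(y)=x$, and (10) has an orbit of period two. ∎

## Appendix C: Proof of Theorem 3

Write $R_i(s;c)$ for the revenue of $\mathcal S_i$ when its own share is $s$ and its rival's is $c$.

*Step 1 (Shares above one half do not help).* Since $f$ is non-increasing, $G$ is convex and increasing, with $G(0)=0$. Let $0\le c\le1/2$ and $1/2\le s\le1-c$. Then $2s(1-s-c)\le\frac12-c$, because $2s(1-s)\le\frac12$ and $2sc\ge c$. Consequently,

$$
s\,G(1-s-c)\le s\,G\!\left(\frac{1/2-c}{2s}\right)\le\frac12\,G\!\left(\frac12-c\right).\tag{15}
$$

Apply (15) to each term of (7), with $0$ in place of $c$ for the term containing $a$, and use $g(s)\le g(1/2)$ for $R_2$. This gives $R_i(s;c)\le R_i(1/2;c)$. The same bound holds for $s>1-c$, where the revenue is zero. It therefore suffices to find an equilibrium with both shares restricted to $[0,1/2]$.

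*Step 2 (Monotone best responses).* On $[0,1/2]^2$, we have $\partial a/\partial\lambda_1=-1/f(a)$ and $\partial b/\partial\lambda_i=-1/f(b)$. Hence

$$
\frac{\partial R_1}{\partial\lambda_1}=\left[a-\frac{\lambda_1}{f(a)}\right][q_1-g(\lambda_2)]+\left[b-\frac{\lambda_1}{f(b)}\right]g(\lambda_2),\qquad
\frac{\partial R_2}{\partial\lambda_1}=-\frac{\lambda_2\,g(\lambda_2)}{f(b)}.
$$

The derivatives of these expressions with respect to $\lambda_2$ are the negatives of the left sides of (8) and (9). Integrating over a rectangle shows that, for $s\le s'$ and $c\le c'$ in $[0,1/2]$,

$$
R_i(s';c')-R_i(s;c')\le R_i(s';c)-R_i(s;c).\tag{16}
$$

Let $\mathcal B_i(c)$ be the largest maximizer of the continuous function $R_i(\cdot\,;c)$ on $[0,1/2]$. Suppose that $c\le c'$ and $s=\mathcal B_i(c)<s'=\mathcal B_i(c')$. The left side of (16) is then non-negative, so $s'$ also maximizes $R_i(\cdot\,;c)$, a contradiction. Thus each $\mathcal B_i$ is non-increasing.

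*Step 3 (An equilibrium).* The map $T=\mathcal B_1\circ\mathcal B_2$ is non-decreasing. The set $A=\{s\in[0,1/2]:s\le T(s)\}$ contains $0$; let $s^*=\sup A$. Every $s\in A$ satisfies $s\le T(s)\le T(s^*)$, so $s^*\le T(s^*)$. Applying $T$ shows that $T(s^*)\in A$, and therefore $T(s^*)=s^*$. The shares $s^*$ and $\mathcal B_2(s^*)$ are best responses to each other, and by Step 1 they form a Nash equilibrium of $\tilde{\mathcal G}_C$. ∎
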